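# BIASED ROUNDS: THE OPTIMAL NUMBER OF FULL SYNCHRONIZATIONS FOR ARBITRARY CLIENT SELECTION IN THE NON-CONVEX CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server often hears from only a biased subset of its clients. Recent methods remove the resulting error by ending each epoch of $H$ such rounds with a synchronization of all clients. Synchronizations are then the scarce resource, yet the bounds for these methods get worse as $H$ grows. We ask how many synchronizations the biased rounds can save. We consider non-convex objectives with initial gap $\Delta$, $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian, under $(\delta_1,\delta_2)$-similarity and arbitrary client weights capped at $\alpha/M$. The deterministic minimax number of synchronizations for reaching gradient norm $\varepsilon$ is $\tilde\Theta(\Delta\rho^{1/4}L_H^{1/2}\varepsilon^{-7/4})$. If $(\alpha-1)\delta_1<1$, then

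$$L_H=\min\Big\{L,\ LH^{-\nu}+\rho^{1/2}\big((\alpha-1)\delta_2\big)^{1/4}\Big\},\qquad \nu=2-\tfrac2\pi\arcsin\sqrt{(\alpha-1)\delta_1},$$

and otherwise $L_H=L$. Below this threshold, long epochs give a bound independent of $L$, even when the bias far exceeds the target accuracy.

## 1 INTRODUCTION

In federated learning, $M$ clients and a server solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1M\sum_{m=1}^M f_m(x),\tag{1}$$

where only client $m$ has access to $f_m$. For non-convex $f$, the goal is an $\varepsilon$-stationary point, meaning $\|\nabla f(x)\|\le\varepsilon$.

**Partial participation.** Usually only some clients answer in a round. They may be chosen by loss, trust or availability, so their average gradient is biased. *PPBC* (Bylinkin et al., 2025) and its extension with local steps, *PP-EFLS* (Anonymous, 2026), handle general selection rules. Each client accumulates the part of its gradient that the server has missed, and all clients upload these surrogates at the end of the epoch.

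**Number of synchronizations.** This last step is the operation that partial participation was meant to avoid. One would hope that the $H$ cheap rounds before it make it rarer. However, the epoch bound of *PP-EFLS* contains a term of order $H\Delta L\delta_2\varepsilon^{-4}$, where $H$ is the mean epoch length. A server that ignores the partial rounds and takes one gradient step per synchronization needs only $\mathcal O(\Delta L\varepsilon^{-2})$ epochs. This raises the following question.

*How many full synchronizations can be saved by $H$ arbitrarily biased rounds per epoch?*

We answer it up to logarithmic factors for deterministic algorithms with exact client gradients.

## 2 RELATED WORK

**Partial Participation.** Cho et al. (2022) and Wang & Ji (2022) analyze biased and arbitrary participation, and their bounds contain terms that measure the selection bias. Jiang et al. (2025) assign different costs to arbitrary, random and delegated selection. Their methods use uniform sampling and similar client Hessians. Similar Hessians also underlie methods that replace exact gradients by work on a fixed proxy loss (Shamir et al., 2014; Woodworth et al., 2023). In our setting the subset may change adversarially in every round, and client losses need not have Hessians.

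**Acceleration.** With exact gradients and a Lipschitz Hessian, $\mathcal O(\Delta\rho^{1/4}L^{1/2}\varepsilon^{-7/4})$ evaluations suffice (Li & Lin, 2023, sharpening Carmon et al., 2017). Zhou (2026) proved that this is optimal for deterministic methods. It is the best previous bound on the number of synchronizations that we know of under our assumptions. Accelerated methods with only inexact gradients stop at an error floor (Devolder et al., 2014; Gaucher et al., 2026). We study the trade-off between the two kinds of gradient, including accuracies below that floor.

**Techniques.** Our outer loop adapts the restarted heavy-ball method of Marumo & Takeda (2024). It uses the negative-curvature steps of Carmon et al. (2017) and Jin et al. (2018), and the inexact proximal condition of Solodov & Svaiter (1999). Correcting an inaccurate solver with exact residuals is iterative refinement (Moler, 1967). Our inner solver is the ideal feedback loop of Bode (1945), analyzed by a small-gain argument (Zames, 1966). The exponent $\nu$ comes from the classical relation between that loop's order and its phase margin. The lower bound uses resisting rotations (see Carmon et al., 2020) and Zhou's idea of applying the non-linearity to block averages.

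## 3 OUR CONTRIBUTION

**Algorithm Design.** We use biased rounds to measure curvature. The server probes far enough from the current point for the change in the gradient to outweigh the additive bias. Synchronizations supply exact residuals.

**Upper Bound.** For every selection rule, the constant $L$ in the optimal exact-gradient complexity can be replaced by $L_H$, up to powers of $\log(eL/L_H)$. The improvement is unbounded as $H\to\infty$ and $\rho^2\alpha\delta_2/L^4\to0$ with $(\alpha-1)\delta_1<1$ fixed.

**Lower Bound.** Both terms of $L_H$ are necessary, and the threshold $(\alpha-1)\delta_1=1$ is exact. This remains true if silent clients compute at every broadcast point and later upload all the results. The main construction is a chain along which a biased gradient advances one step, while an exact gradient advances at most $H$ steps.

## 4 PRELIMINARIES

The functions $f_m$ are differentiable. Smoothness is required only of their average.

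**Assumption 1** (Smoothness). *$\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $\rho$-Lipschitz in the operator norm.*

**Assumption 2** (Bounded gap). *$f(0)-\inf f\le\Delta$.*

**Assumption 3** (Similarity). *For all $x$,*
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2.$$

Apart from the Hessian condition, these are the assumptions stated for *PP-EFLS* with exact gradients. Corollary 2 shows that without this condition no saving is possible at high accuracy.

The server knows the constants and has two operations.

- In a **partial round**, it broadcasts a point $x$. A selection rule picks weights $0\le w_m\le\alpha/M$ with sum one. The server receives $w_m$ and $\nabla f_m(x)$ whenever $w_m>0$. The rule is outside the server's control and may depend on the losses, on $x$ and on the history.
- In a **synchronization**, it names at most $J$ points. Every client uploads any function of its gradients at these points. Here $J\ge H+1$ is arbitrary but independent of $d$. This includes uploading surrogates accumulated at an epoch's broadcast points.

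A **$(K,H)$-algorithm** is a deterministic algorithm that uses at most $K$ synchronizations and at most $KH$ partial rounds, in any order. Here $H\ge1$ is an integer. Put

$$\beta=\sqrt{(\alpha-1)\delta_1},\qquad \zeta=\sqrt{(\alpha-1)\delta_2},\qquad \mu=\sqrt{\rho\varepsilon}.$$

The weighted gradient $\tilde g(x)=\sum_m w_m\nabla f_m(x)$ differs from $\nabla f(x)$ by $\sum_m(w_m-\frac1M)(\nabla f_m(x)-\nabla f(x))$. Since $\sum_m(w_m-\frac1M)^2\le\frac{\alpha-1}M$, the Cauchy–Schwarz inequality gives

$$\|\tilde g(x)-\nabla f(x)\|^2\le\beta^2\|\nabla f(x)\|^2+\zeta^2.\tag{2}$$

For $\beta<1$, define

$$\theta=\arcsin\beta,\qquad \nu=2-\frac{2\theta}{\pi},\qquad L_H=\min\{L,\ LH^{-\nu}+\sqrt{\rho\zeta}\}.$$

For $\beta\ge1$, define $L_H=L$. Let $\ell=\log(eL/L_H)$. The positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\beta$. A tilde hides powers of $\ell$.

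## 5 ALGORITHM AND THEORETICAL ANALYSIS

For $\beta<1$, the method uses the parameters

$$\eta=\frac{\pi/2-\theta}{4\ell},\quad \beta_j=\sin(\theta+j\eta),\quad \nu'=\nu-\frac{6\eta}\pi,\quad \gamma=\frac{\eta^2}{6L},\quad \chi=\frac{1-\beta_1}4,$$

$$\Xi=C_0\ell^7,\qquad \lambda_0=\Xi^2L_H,\qquad G_\lambda=\frac{\lambda^2}{\Xi^2\rho},$$

where $C_0$ is a sufficiently large constant depending on $\beta$. For $\beta\ge1$, use the same formulas with $\theta=0$, $\nu=2$ and $L_H=L$. In that case the method never requests a partial round.

**Description.** Suppose the server knows $\nabla f(x)$. Let $A=\nabla^2f(x)$ and $B=A+\lambda I$. One partial round estimates $Bu$ by

$$\tilde v(u)=\frac{\|u\|}{r}\Big(\tilde g\Big(x+\frac{ru}{\|u\|}\Big)-\nabla f(x)\Big)+\lambda u,\qquad r=\frac{\lambda}{\Xi\rho},\qquad \tilde v(0)=0.\tag{3}$$

The additive bias contributes an error of order $(\zeta/r)\|u\|$, and the Taylor remainder contributes $\rho r\|u\|$. Their balance explains the term $\sqrt{\rho\zeta}$ in $L_H$. Algorithm 1 uses these estimates to solve $Bu=b$ roughly.

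**Algorithm 1** Solve$(x,b,\lambda)$

1. If $\lambda\ge2L$, return $u=b/\lambda$ and $V=\operatorname{span}\{b\}$.
2. Set $u_0=0$. For $t=0,\dots,H-1$, obtain $\tilde v_t=\tilde v(u_t)$ from (3) and set
$$u_{t+1}=\gamma\sum_{s=0}^t\binom{t-s+\nu'-1}{t-s}(b-\tilde v_s).$$
3. Return $u=\frac{1-\beta_1^2}{H}\sum_{t<H}u_t$ and $V=\operatorname{span}\{u_1,\dots,u_H\}$.

Algorithm 2 turns rough solutions into a proximal step with center $\hat x$. Its residual is $R(y)=\nabla f(y)+\lambda(y-\hat x)$. Each evaluation of $R$ costs one synchronization.

**Algorithm 2** Prox$(x,\hat x,\lambda)$

1. Let $y$ be whichever of $x,\hat x$ has the smaller $\|R\|$.
2. If $\|R(y)\|\le\frac12\|\nabla f(y)\|$, return the *point* $y$.
3. Set $b=-R(y)$ and $(u,V)=\text{Solve}(x,b,\lambda)$.
4. If $\|u\|\le4\|b\|/\lambda$ and $\|R(y+u)\|\le(1-\chi)\|b\|$, replace $y$ by $y+u$ and go to Line 2.
5. Otherwise take an orthonormal basis $(q_i)$ of $V$ and set $r'=\lambda/(4\rho\sqrt H)$. In one synchronization, obtain the matrix with entries $\langle q_i,\nabla f(x+r'q_j)-\nabla f(x)\rangle/r'$. Return the unit *direction* $q\in V$ that minimizes its quadratic form.

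Algorithm 3 accelerates these steps. Let $n=\lceil\sqrt{\lambda_0/\mu}\rceil$ and $\bar p=\mu/(2n\rho)$.

**Algorithm 3** Main method, started from $y_0=0$

1. Begin a *stage* by obtaining $g_0=\nabla f(y_0)$. Set $p_0=0$ and $\lambda=\max\{\lambda_0,\Xi\sqrt{\rho\|g_0\|}\}$. Call the stage *short* if $\lambda>\lambda_0$.
2. For $k=1,\dots,n$:
   - Call Prox$(y_{k-1},y_{k-1}+p_{k-1},\lambda)$. If it returns a direction $q$, go to Line 4. Otherwise let $y_k$ be the returned point.
   - Set $g_k=\nabla f(y_k)$, $d_k=y_k-y_{k-1}$ and $p_k=p_{k-1}-g_k/\lambda$.
   - If $\langle g_k-g_{k-1},d_k\rangle<-(2\mu+\rho\|d_k\|)\|d_k\|^2$, set $q=d_k/\|d_k\|$ and go to Line 4.
   - If $\|p_k\|>\bar p$ or the stage is short, begin a new stage from $y_k$.
3. Return $\bar y=\frac1n\sum_{k=1}^ny_k$.
4. Choose the sign of $q$ so that $\langle g_0,q\rangle\le0$. Begin a new stage from $y_0+(\mu/\rho)q$.

**Cost of a synchronization.** At most $H$ partial rounds separate consecutive synchronizations. A synchronization requests one gradient per client, except in Line 5 of Algorithm 2. That line runs at most once per stage and requests at most $H^2$ scalars per client. Silent clients do no work during partial rounds.

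**Analysis.** The first difficulty is that $A$ may be indefinite, which can make Algorithm 1 unstable. The next lemma shows that only the curvature on the explored subspace matters. Hence a failed solve tells the server where to find negative curvature.

**Lemma 1.** *Suppose Assumptions 1 and 3 hold, $\lambda\ge\lambda_0$ and $\|\nabla f(x)\|\le G_\lambda$. Let Algorithm 1 return $(u,V)$. If $\langle q,Aq\rangle\ge-\lambda/2$ for every unit $q\in V$, then $\|Bu-b\|\le(1-2\chi)\|b\|$.*

The proof is in Appendix B. It leads to the upper bound, proved in Appendix C.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $L_H\ge\mu$ and $\Delta\sqrt\rho\ge\varepsilon^{3/2}$. For every selection rule, Algorithm 3 returns an $\varepsilon$-stationary point and is a $(K,H)$-algorithm with*

$$K=\mathcal O\left(\ell^8\,\frac{\Delta\rho^{1/4}L_H^{1/2}}{\varepsilon^{7/4}}\right).$$

The matching lower bound is proved in Appendix D.

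**Theorem 2.** *Let $\alpha>1$, and let $M/\alpha$ be an integer. Suppose $L_H\ge C\mu$, $\Delta\sqrt\rho\ge C\varepsilon^{3/2}$, and $d$ is sufficiently large. If a $(K,H)$-algorithm returns an $\varepsilon$-stationary point on every problem satisfying Assumptions 1–3, then*

$$K\ge c\,\frac{\Delta\rho^{1/4}L_H^{1/2}}{\varepsilon^{7/4}}.$$

*This holds even if the rule always selects the same $M/\alpha$ clients.*

When $\delta_1=0$, the number of synchronizations falls like $1/H$, up to logarithms, until $H^2\approx L/\sqrt{\rho\zeta}$. For $0<\beta<1$, it falls like $H^{-1+\theta/\pi}$ and reaches the same floor. For $\beta\ge1$, it does not fall.

The theorems also determine the number of device communications, counted as client messages.

**Corollary 1.** *Under the conditions of Theorem 2, suppose each partial round involves $M/\alpha$ clients, and take $H=\lceil\alpha\rceil$. The optimal number of device communications, over all deterministic schedules of the two operations, is $\tilde\Theta(M\Delta\rho^{1/4}L_{H}^{1/2}\varepsilon^{-7/4})$.*

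*Proof.* A $(K,H)$-algorithm uses at most $3MK$ messages. Conversely, an algorithm that uses at most $U$ messages is a $(\lceil U/M\rceil,H)$-algorithm. □

**Corollary 2.** *Let $\alpha$, $M$ and $d$ be as in Theorem 2, and drop the Hessian condition from Assumption 1. If $\zeta\ge C\varepsilon$ and $\Delta L\ge C\varepsilon^2$, then the optimal number of synchronizations is $\Theta(\Delta L\varepsilon^{-2})$ for every $H$.*

*Proof.* Gradient descent gives the upper bound. For the lower bound, apply Theorem 2 with $\rho=cL^2/\varepsilon$. For small $c$ and then large $C$, its conditions hold and $L_H=L$. □

## 6 CONCLUSION

We determined how many full synchronizations biased partial rounds can replace. With a Lipschitz Hessian, these rounds lower the effective smoothness constant from $L$ to $L_H$. Without one, they save at most a constant factor once the bias sufficiently exceeds the target accuracy.

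The bounds differ by a factor $\ell^8$, which does not depend on $\varepsilon$ and which we have not optimized. The lower bound does not cover randomized algorithms or private local trajectories. Its client losses are infinitely differentiable, but their individual smoothness constants are not controlled. Stochastic gradients are left open.

## A AUXILIARY NOTATION AND FACTS

Assumption 1 gives the Taylor bounds

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac\rho2\|s\|^2,\tag{4}$$

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\langle s,\nabla^2f(x)s\rangle+\tfrac\rho6\|s\|^3.\tag{5}$$

Together they imply

$$f(x+s)-f(x)\le\tfrac12\langle\nabla f(x)+\nabla f(x+s),s\rangle+\tfrac\rho2\|s\|^3.\tag{6}$$

The parameters satisfy $1<\nu'<2$, $c\le\chi\le\frac14$, $\beta_1-\beta\ge c\eta$ and $\beta_2-\beta_1\ge c\eta$ when $\beta<1$. We take $C_0$ large enough that $\Xi\ge\max\{64,5/\chi\}$ and, when $\beta<1$, that $\beta+6/\Xi\le\beta_1$.

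For a bounded function $\varphi$ on the unit circle, let $\mathsf T(\varphi)$ be the finite Toeplitz matrix whose $(i,j)$ entry is the Fourier coefficient of $\varphi$ with index $j-i$. For complex vectors $v$,

$$v^*\mathsf T(\varphi)v=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\omega})\Big|\sum_jv_je^{-ij\omega}\Big|^2d\omega.\tag{7}$$

Thus $\mathsf T$ preserves inequalities between real symbols. Also $\|\mathsf T(\varphi)\|\le\sup|\varphi|$.

## B LEMMAS

We first bound the response of Algorithm 1 in a single eigendirection.

**Lemma 2.** *Let $0<\tau\le\eta^2/2$ and $T_\tau(z)=\tau z/((1-z)^{\nu'}+\tau z)$. Then $T_\tau$ is analytic in the unit disc and satisfies $|T_\tau|\le1/\beta_2$ there. The Taylor coefficients $\sigma_t$ of $(1-T_\tau(z))/(1-z)$ satisfy*

$$\sum_{t\ge0}\sigma_t^2\le\frac{4}{\beta_2^2\,\tau^{1/\nu'}}.$$

*Proof.* Put $a'=2-\nu'=\frac2\pi(\theta+3\eta)$. For $z\ne0$, the denominator equals $z(\tau-W(z))$, where

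$$W(z)=(2-z-z^{-1})(1-z)^{-a'}.$$

If $|z|<1$ and $\operatorname{Im}z>0$, the two factors have arguments in $(0,\pi)$ and $(0,\pi/2)$. Hence $W(z)\ne\tau$. Conjugation handles $\operatorname{Im}z<0$. For real $z\in[-1,1]$, the denominator is positive.

Now let $z=e^{i\omega}$ with $0<\omega\le\pi$. Then

$$|W|=|1-z|^{\nu'},\qquad \arg W=(\theta+3\eta)(1-\omega/\pi).$$

If $\omega\le2\eta$, this argument lies in $[\theta+2\eta,\pi/2)$, so $|\tau-W|\ge\beta_2\max\{\tau,|W|\}$. If $\omega>2\eta$, then $|W|\ge\eta^2\ge2\tau$. In both cases,

$$|\tau-W|\ge\beta_2\max\{\tau,|W|/2\}.$$

The denominator therefore has no zero in the closed disc, and the maximum principle gives $|T_\tau|\le1/\beta_2$. On the circle we also obtain

$$\left|\frac{1-T_\tau(z)}{1-z}\right|\le\frac{2}{\beta_2\max\{\tau^{1/\nu'},|1-z|\}}.$$

Parseval's identity and $|1-z|\ge2|\omega|/\pi$ finish the proof. □

**Proof of Lemma 1.** If $\lambda\ge2L$, then $\|Bu-b\|=\|Ab\|/\lambda\le\|b\|/2$, which suffices. Assume $\lambda<2L$. Then $L_H<L$, so $\beta<1$ and $L_H=LH^{-\nu}+\sqrt{\rho\zeta}$.

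*Error of a probe.* Both $\zeta$ and $\|\nabla f(x)\|$ are at most $G_\lambda=\rho r^2$. For $\|s\|=r$, inequalities (2) and (4) give

$$\|\tilde g(x+s)-\nabla f(x)-As\|\le\beta\|As\|+3\rho r^2.$$

For $u'\in V$, the curvature hypothesis gives $\|Au'\|\le\|Bu'\|$ and $\lambda\|u'\|\le2\|Bu'\|$. Put $v_t=Bu_t$ and $e_t=\tilde v_t-v_t$. Then

$$\|e_t\|\le\beta\|Au_t\|+\frac{3\lambda}{\Xi}\|u_t\|\le\beta_1\|v_t\|.\tag{8}$$

*The linear response.* Put $h_t=b-e_t$, and let $\Pi$ be the orthogonal projection onto $V$. By induction on the recursion, $h_t-v_t=b-\tilde v_t\in V$ for all $t<H$. Thus $v$ and $h$ have the same components in $V^\perp$.

The operator $\Pi B|_V$ is symmetric with eigenvalues in $[\lambda/2,3L]$. Along an eigenvector with eigenvalue $\kappa$, the generating functions satisfy

$$v(z)=\kappa\gamma z(1-z)^{-\nu'}(h(z)-v(z))\pmod{z^H}.$$

Hence $v(z)=T_{\gamma\kappa}(z)h(z)$ modulo $z^H$. We can therefore write $v=\mathcal Th$, where $\mathcal T$ is an orthogonal direct sum of triangular Toeplitz matrices and an identity.

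For a sequence $y$, write $\|y\|_H^2=\frac1H\sum_{t<H}\|y_t\|^2$, and let $\bar y$ be its mean. We identify vectors with constant sequences. Lemma 2 gives $\|\mathcal T\|\le1/\beta_2$ and, for constant $y$,

$$\|(\mathcal T-I)y\|_H\le\xi\|y\|,\qquad \xi^2=\frac{4}{\beta_2^2H(\gamma\lambda/2)^{1/\nu'}}.\tag{9}$$

The same bound holds for $\mathcal T^\top$, because transposing a Toeplitz matrix amounts to reversing time.

We have $H\ge(L/L_H)^{1/\nu}$ and $1/\nu'-1/\nu\le1/\ell$. Consequently,

$$H(\gamma\lambda/2)^{1/\nu'}\ge e^{-1}(\Xi^2\eta^2/12)^{1/\nu'}\ge c\,\Xi\eta.$$

Thus $\xi^2\le C/(\Xi\eta^3)$. For large $C_0$, this yields $\xi\le1$ and $3\sqrt\xi\le\chi(\beta_2-\beta_1)$.

*The mean error.* Let $Z=\|h\|_H$. By (8), $Z\le\|b\|+(\beta_1/\beta_2)Z$, so $Z\le\|b\|/(\beta_2-\beta_1)$. Put $E=\|e-\bar e\|_H=\|h-\bar h\|_H\le Z$. The two forms of (9) give

$$\|\bar v-\bar h\|\le\xi Z,\qquad \|v-\bar v\|_H\le\|v-\bar h\|_H\le\xi Z+E/\beta_2.$$

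Squaring (8) and averaging over $t$, we obtain

$$\|\bar e\|^2+E^2\le\beta_1^2\|\bar v\|^2+(\xi Z+E)^2.$$

Hence $\|\bar e\|^2\le\beta_1^2\|\bar v\|^2+3\xi Z^2$. Since $b-\bar v=\bar e+\bar h-\bar v$,

$$\|b-\bar v\|\le\beta_1\|\bar v\|+3\sqrt\xi Z\le\beta_1\|\bar v\|+\chi\|b\|.$$

Choose $b'$ with $\|b-b'\|\le\chi\|b\|$ and $\|b'-\bar v\|\le\beta_1\|\bar v\|$. The output satisfies $Bu=(1-\beta_1^2)\bar v$, so

$$\|b'-Bu\|^2-\beta_1^2\|b'\|^2=(1-\beta_1^2)\big(\|b'-\bar v\|^2-\beta_1^2\|\bar v\|^2\big)\le0.$$

It follows that $\|b-Bu\|\le(\beta_1+2\chi)\|b\|=(1-2\chi)\|b\|$. □

The last lemma of this section describes one proximal step.

**Lemma 3.** *Let $\lambda\ge\lambda_0$ and $\|\nabla f(x)\|+\lambda\|\hat x-x\|\le G_\lambda$. Then Algorithm 2 stops after $\mathcal O(\ell)$ synchronizations. It returns either a point $y$ with*

$$\|R(y)\|\le\tfrac12\|\nabla f(y)\|\quad\text{and}\quad\rho\|y-x\|\le\lambda/\Xi,$$

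*or a unit vector $q$ with $\langle q,Aq\rangle\le-\lambda/4$.*

*Proof.* The initial residual has norm at most $\min\{G_\lambda,\|\nabla f(\hat x)\|\}$, and accepted residuals contract by $1-\chi$. Therefore every accepted point, and every trial point with $\|u\|\le4\|b\|/\lambda$, lies within distance

$$\frac{G_\lambda}\lambda+\frac{4G_\lambda}{\chi\lambda}\le\frac{\lambda}{\Xi\rho}$$

of $x$.

Suppose the hypothesis of Lemma 1 holds for a call of Algorithm 1. Then $\|u\|\le2\|Bu\|/\lambda\le4\|b\|/\lambda$. On the segment from $y$ to $y+u$, the Hessian differs from $A$ by at most $\lambda/\Xi$. Hence

$$\|R(y+u)\|\le(1-2\chi+4/\Xi)\|b\|\le(1-\chi)\|b\|,$$

and the trial is accepted.

Thus Line 5 is reached only if $V$ contains a unit vector of curvature below $-\lambda/2$. By (4), each column of the measured matrix has error at most $\rho r'/2$ in Euclidean norm. The error in operator norm is then at most $\sqrt H\rho r'/2=\lambda/8$. The returned direction has curvature at most $-\lambda/2+\lambda/4$.

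Finally, if the test in Line 2 fails, then $\|\nabla f(y)\|<2\|R(y)\|$ and $\lambda\|y-\hat x\|<3\|R(y)\|$. This gives

$$\|\nabla f(\hat x)\|<(2+3L/\lambda)\|R(y)\|,$$

which is impossible after $\mathcal O(\ell)$ accepted steps. □

## C PROOF OF THE UPPER BOUND

**Proof of Theorem 1.** Note that $\mu\le\lambda_0/\Xi^2$ and $\Xi\le n\le2\sqrt{\lambda_0/\mu}$. We first analyze one stage.

Lemma 3 applies at $k=1$ by the choice of $\lambda$. For $k\ge2$, all earlier momenta have norm at most $\bar p$. Hence

$$\|g_{k-1}\|+\lambda\|p_{k-1}\|\le3\lambda\bar p\le\lambda\mu/\rho\le G_\lambda,$$

and the lemma applies again. Let $R_k$ be the residual at $y_k$. Then

$$d_k=p_k+R_k/\lambda,\qquad \|R_k\|\le\tfrac12\|g_k\|=\tfrac\lambda2\|p_k-p_{k-1}\|.\tag{10}$$

Thus $\|d_k\|\le2\max_{j\le k}\|p_j\|$. As long as the momenta have norm at most $\bar p$, the total length of the steps is at most $2n\bar p=\mu/\rho$.

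*The stage ends in Line 3.* The mean of $g_1,\dots,g_n$ is $-\lambda_0p_n/n$. Applying (4) at $\bar y$ and averaging gives

$$\|\nabla f(\bar y)\|\le\frac{\lambda_0\bar p}{n}+\frac\rho{2n}\sum_{k=1}^n\|y_k-\bar y\|^2\le\frac{\mu^2}{2\rho}+\frac{\mu^2}{2\rho}=\varepsilon.$$

*The stage ends in Line 4.* By Lemma 3 or by (4), the direction $q$ has curvature at most $-2\mu$ at $y_{k-1}$. Its curvature at $y_0$ is therefore at most $-\mu$. By (5), the stage decreases $f$ by at least $\mu^3/(3\rho^2)$.

*The next stage begins from $y_k$.* Each step $j\le k$ passed the curvature test. By (6),

$$f(y_j)-f(y_{j-1})\le\langle g_j,d_j\rangle+(\mu+\rho\|d_j\|)\|d_j\|^2.$$

By (10),

$$\langle g_j,d_j\rangle\le\langle g_j,p_j\rangle+\frac{\|g_j\|^2}{2\lambda}=\frac\lambda2\big(\|p_{j-1}\|^2-\|p_j\|^2\big).$$

The last momentum is the largest, so $\|d_j\|\le2\|p_k\|$. Using Lemma 3 for the last step,

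$$\sum_{j\le k}(\mu+\rho\|d_j\|)\le n\mu+\mu+\lambda/\Xi\le4\lambda/\Xi.$$

Summation now gives

$$f(y_k)-f(y_0)\le-\tfrac\lambda4\|p_k\|^2.$$

If the stage is not short, this decrease is at least $\lambda_0\bar p^2/4\ge\mu^3/(64\rho^2)$. If it is short, the decrease is at least $\|g_1\|^2/(4\lambda)$. In that case $\lambda=\Xi\sqrt{\rho\|g_0\|}$ and $\|g_0\|>\Xi^2\mu^2/\rho$. So either $\|g_1\|\le\|g_0\|/2$, or the decrease is again at least $\mu^3/(64\rho^2)$.

*Counting the stages.* No stage that is followed by another increases $f$. At most $N=64\Delta\rho^2/\mu^3$ stages decrease it by $\mu^3/(64\rho^2)$ or more. Every other non-final stage is short and halves the gradient norm.

To count these, consider $\Phi=\log_2\max\{1,2\|g_0\|/G_{\lambda_0}\}$. Each short stage that halves the gradient lowers $\Phi$ by at least one. Any stage moves the starting point by at most $2\lambda/(\Xi\rho)$. The next gradient therefore has norm at most

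$$G_\lambda(1+2\Xi L/\lambda)\le(1+L/L_H)\max\{\|g_0\|,G_{\lambda_0}\}.$$

Hence a stage raises $\Phi$ by at most $\mathcal O(\ell)$. Initially $\|g_0\|^2\le2L\Delta$, so $\|g_0\|^2/G_{\lambda_0}^2\le NL/L_H$ and $\Phi=\mathcal O(\ell+N)$.

There are thus $\mathcal O(\ell N)$ halving stages, each using $\mathcal O(\ell)$ synchronizations. The remaining stages number at most $N+1$ and use $\mathcal O(n\ell)$ each. Since $n\ge\ell$,

$$K=\mathcal O(Nn\ell)=\mathcal O\Big(\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\cdot\ell^8\sqrt{\frac{L_H}{\mu}}\Big).$$

Substituting $\mu=\sqrt{\rho\varepsilon}$ completes the proof. □

## D PROOF OF THE LOWER BOUND

The auxiliary notation of this section is independent of that used for the algorithms.

A **masked chain** of length $T$ and speeds $s_0\le s_1$ consists of three objects: a smooth function $\bar f$ on $\mathbb R^D$ satisfying Assumptions 1 and 2, a vector field $\tilde G$, and subspaces $W_0\subset\dots\subset W_T=\mathbb R^D$. Put $W_t=\mathbb R^D$ for $t>T$. For every $t<T$ and $x\in W_t$, we require:

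- (a) $\|\nabla\bar f(x)\|>\varepsilon$;
- (b) $\tilde G(x)\in W_{t+s_0}$ and $\nabla\bar f(x)\in W_{t+s_1}$;
- (c) $\|\tilde G(x)-\nabla\bar f(x)\|^2$ is zero or strictly less than $\beta^2\|\nabla\bar f(x)\|^2+\zeta^2$.

If $\beta\ge1$, we also allow $\tilde G\equiv0$ in place of (c).

**Lemma 4.** *Suppose a masked chain exists, $K(s_1+Hs_0)<T$ and $d\ge D+K(H+J)+1$. Then every $(K,H)$-algorithm fails on some problem satisfying Assumptions 1–3, with a fixed selected set of $M/\alpha$ clients.*

*Proof.* We take $f(x)=\bar f(U^\top x)$ and construct the isometry $U:\mathbb R^D\to\mathbb R^d$ during the run. We maintain a level $t$, initially zero, with $U$ defined on $W_t$. Whenever $U$ is extended, its new columns are chosen orthogonal to all points named so far. The bound on $d$ makes this possible. Thus, for a point named at level $t$, the vector $U^\top x$ is already determined and lies in $W_t$.

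Put $e_x=U(\tilde G-\nabla\bar f)(U^\top x)$. Selected clients answer $\nabla f(x)+e_x=U\tilde G(U^\top x)$. The others answer $\nabla f(x)-e_x/(\alpha-1)$. By (b), raising the level by $s_0$ determines all answers in a partial round, and raising it by $s_1$ determines all answers in a synchronization. Treat the output as one more named point and complete $U$. The output's level is below $T$, so by (a) it is not $\varepsilon$-stationary.

It remains to find losses that produce these answers. Let $X$ be the finite set of named points with $e_x\ne0$. By (c) and continuity, there are $\iota>0$ and disjoint balls of a common radius around the points $x\in X$ on which

$$(1+\iota)^2\|e_x\|^2\le\beta^2\|\nabla f\|^2+\zeta^2.$$

Choose a smooth cutoff $\kappa:[0,\infty)\to[0,1]$ that equals one near zero, vanishes beyond half this radius, and satisfies $|t\kappa'(t)|\le\iota$. A sufficiently slowly varying function of $\log t$ does this. Define

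$$\phi(y)=\sum_{x\in X}\langle e_x,y-x\rangle\,\kappa(\|y-x\|),$$

after shrinking the balls so that each contains no other named point. Then $\nabla\phi(x)=e_x$ at every named point, and $\|\nabla\phi\|^2\le\beta^2\|\nabla f\|^2+\zeta^2$ everywhere. If $\beta\ge1$ and $\tilde G\equiv0$, take $\phi=-f$ instead.

Give the selected clients the loss $f+\phi$, and the others $f-\phi/(\alpha-1)$. The average loss is $f$. The left side of Assumption 3 equals $\|\nabla\phi\|^2/(\alpha-1)$, so that assumption holds. □

**The basic chain.** Fix integers $n\ge2$ and $N\ge1$. Let $D=(2N+1)n$ and $r=1-1/n$. Define

$$\mathcal G(z)=\frac1{1+rn^2|1-z|^2},\qquad \Gamma=\mathsf T(\mathcal G)=\Big(\frac{r^{|i-j|}}{2n-1}\Big)_{i,j\le D}.$$

Then $0\prec\Gamma\preceq I$. The inverse is tridiagonal, and direct multiplication verifies that

$$\langle u,\Gamma^{-1}u\rangle=\|u\|^2+(n-1)(u_1^2+u_D^2)+rn^2\sum_{j<D}(u_{j+1}-u_j)^2.\tag{11}$$

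For $0\le i\le N$, let $b_i$ be the indicator of the block $\{2in+1,\dots,2in+n\}$, divided by $\sqrt n$. Call the other $T=nN$ coordinates *gaps*. Let $j(t)$ be the largest index such that $\{1,\dots,j(t)\}$ contains exactly $t$ gaps. Let $E_t$ be the span of the first $j(t)$ coordinate vectors.

Fix a smooth non-decreasing function $\psi$ that equals zero on $(-\infty,0]$ and one on $[1/256,\infty)$. With $\Psi(t)=\int_0^t\psi$, set

$$F(u)=\tfrac12\langle u,\Gamma^{-1}u\rangle-\langle b_0,u\rangle-\sum_{i=1}^N\Psi(\langle b_i,u\rangle).$$

The vectors $b_i$ are orthonormal. Hence the second and third derivatives of the last sum are bounded by absolute constants.

**Lemma 5.** *We have $F(0)-\inf F\le N$. If $t<T$ and $u\in E_t$, then $\nabla F(u)$ is supported on $\{1,\dots,j(t)+1\}$, and $\langle\Gamma b_i,\nabla F(u)\rangle\le-1/256$ for some $i$.*

*Proof.* The first claim follows from $F(0)=0$ and

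$$F(u)\ge\tfrac12\|u\|^2-\sum_{i=0}^N|\langle b_i,u\rangle|\ge-(N+1)/2.$$

The second holds because $\Gamma^{-1}$ is tridiagonal, $\psi(0)=0$, and the index $j(t)$ does not cut a block.

Since $\langle b_N,u\rangle=0$, there is a first $i\ge1$ with $\langle b_i,u\rangle<1/256$. Write $\nabla F(u)=\Gamma^{-1}u-\sum_k\sigma_kb_k$. All $\sigma_k$ are non-negative, and $\sigma_{i-1}=1$. The entries of $\Gamma$ are positive, and $\langle b_i,\Gamma b_{i-1}\rangle\ge r^{3n}/2\ge1/128$. Therefore $\langle\Gamma b_i,\nabla F(u)\rangle\le1/256-1/128$. □

To let exact and biased gradients travel at different speeds, we use the following matrices.

**Lemma 6.** *Let $\beta<1$, $a=2-\nu$ and $H\le n$. There is an upper triangular matrix $P$, with $P_{ij}=0$ for $j-i\ge H$, such that $Q=(P+P^\top)/2$ satisfies*

$$cH^a\Gamma\preceq Q\preceq6n^2\Gamma,\qquad Q\preceq eH^aI.$$

*Moreover, $Y=\cos^2\theta\cdot Q^{-1/2}PQ^{-1/2}$ satisfies $\|Y-I\|<\beta$ if $\beta>0$, and $Y=I$ if $\beta=0$.*

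*Proof.* For $\beta=0$, take $P=I$. Otherwise write $(1-z)^{-a}=\sum_jc_jz^j$ and set

$$\mathcal P(z)=\sum_{j<H}(1-j/H)c_jz^j,\qquad P=\mathsf T(\mathcal P).$$

Then $Q=\mathsf T(\operatorname{Re}\mathcal P)$. The coefficients of $\mathcal P$ are positive and decrease from one. On the circle, this gives $|(1-z)\mathcal P(z)|\le2$ and

$$|\mathcal P(z)|\le\sum_{j<H}c_j=\prod_{j=1}^{H-1}(1+a/j)\le eH^a.$$

Hence $|\mathcal P|/\mathcal G\le en+4n^2\le6n^2$. Both upper bounds on $Q$ follow from (7).

The polynomial $\mathcal P$ is the convolution of the integrable function $(1-z)^{-a}$ with the Fejér kernel. This kernel is non-negative, and it is at least $H/2$ on $[-1/H,1/H]$. For $z\ne1$ on the circle, $|\arg(1-z)^{-a}|<\theta$. Therefore $|\operatorname{Im}\mathcal P|<\tan\theta\cdot\operatorname{Re}\mathcal P$ and, for $|\omega|\le\pi$,

$$\operatorname{Re}\mathcal P(e^{i\omega})\ge\frac{\cos\theta}{2\pi}\Big(|\omega|+\frac1H\Big)^{-a}\ge\frac{\cos\theta}{2\pi}\cdot\frac{H^a}{1+n|\omega|}.$$

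Since $\mathcal G(e^{i\omega})\le(1+n^2\omega^2/5)^{-1}\le2/(1+n|\omega|)$, the lower bound on $Q$ follows.

Finally, $Q^{-1/2}PQ^{-1/2}=I+Z$ with $Z$ skew-symmetric. By (7), $\|Z\|<\tan\theta$. Thus

$$\|Y-I\|^2=\sin^4\theta+\cos^4\theta\,\|Z\|^2<\sin^2\theta.\qquad\square$$

**Proof of Theorem 2.** In each case below we construct a function $F_*$ with initial gap at most $N$. Its Hessian is $C_1$-Lipschitz, its gradient is $C_1\Lambda$-Lipschitz, and $\|\nabla F_*\|\ge2/C_1$ on $W_{T-1}$. Here $C_1$ depends only on $\beta$, and $\Lambda$ is specified in each case. We then rescale:

$$\bar f(x)=\frac{C_1^2\varepsilon^{3/2}}{\sqrt\rho}\,F_*\Big(\frac{\sqrt{\rho/\varepsilon}}{C_1}\,x\Big),\qquad N=\Big\lfloor\frac{\Delta\sqrt\rho}{C_1^2\varepsilon^{3/2}}\Big\rfloor.$$

Gradients are multiplied by $C_1\varepsilon$, and we rescale $\tilde G$ in the same way. Condition (a) and Assumption 2 then hold. Assumption 1 holds provided that $C_1\Lambda\mu\le L$. The three cases are exhaustive by the definition of $L_H$.

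*Case 1: $\beta<1$ and $LH^{-\nu}\ge L_H/2$.* Take $a=2-\nu$ and $n=\lfloor c\sqrt{LH^a/\mu}\rfloor$ with $c$ small. The condition $L_H\ge C\mu$ ensures $n\ge2H$. Using Lemma 6, set

$$S=(H^{-a}Q)^{1/2},\qquad F_*(x)=F(Sx),\qquad W_t=S^{-1}E_t,\qquad \tilde G=Y\nabla F_*.$$

We have $\|S\|^2\le e$ and $\|S\Gamma^{-1}S\|\le6n^2H^{-a}$. The smoothness bounds therefore hold with $\Lambda=n^2H^{-a}$, and $C_1\Lambda\mu\le L$.

Since $S^2\succeq c\Gamma$, we also have $\|S^{-1}\Gamma b_i\|^2\le C\langle b_i,\Gamma b_i\rangle\le C$. By Lemma 5, on $W_{T-1}$ there is an $i$ with

$$\tfrac1{256}\le|\langle S^{-1}\Gamma b_i,\nabla F_*(x)\rangle|\le C\|\nabla F_*(x)\|.$$

Condition (c) follows from the bound on $\|Y-I\|$. For (b), observe that

$$S\nabla F_*(x)=H^{-a}Q\nabla F(Sx),\qquad S\tilde G(x)=H^{-a}\cos^2\theta\cdot P\nabla F(Sx).$$

The matrix $P$ does not increase the largest index in the support of a vector, and $Q$ increases it by at most $H-1$. So the speeds are $(s_0,s_1)=(1,H)$. Lemma 4 gives

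$$K\ge\frac{nN}{2H}\ge cN\sqrt{L_H/\mu}.$$

*Case 2: $\beta<1$ and $\sqrt{\rho\zeta}\ge L_H/2$.* Take $n=\lfloor c\sqrt{L_H/\mu}\rfloor\ge2$. Fix a smooth even function $\Upsilon_0$ that equals $t^2/2$ on $[-1,1]$, with $0\le\Upsilon_0''\le1$ and $\Upsilon_0''=0$ outside $[-2,2]$. Put $\Upsilon(t)=n^4\Upsilon_0(t/n^2)$. Then

$$|\Upsilon'|\le2n^2,\qquad 0\le\Upsilon''\le1,\qquad |\Upsilon'''|\le Cn^{-2}.$$

Write $F$ using (11), and obtain $F_*$ by replacing each $\frac12(u_{j+1}-u_j)^2$ with $\Upsilon(u_{j+1}-u_j)$. Let $W_t=E_t$. The initial gap and support claims of Lemma 5 hold for $F_*$ with the same proofs. The smoothness bounds hold with $\Lambda=n^2$.

Suppose $u\in E_{T-1}$ and $\|\nabla F_*(u)\|\le1$. At a coordinate $j$ maximizing $|u_j|$, the derivatives of the coupling terms have the sign of $u_j$ or vanish. The block terms contribute at most one in absolute value, so $|u_j|\le2$. All consecutive differences are then at most $4\le n^2$, and hence $\nabla F_*(u)=\nabla F(u)$. By Lemma 5 and $\|\Gamma b_i\|\le1$, we conclude that $\|\nabla F_*\|\ge1/256$ throughout $E_{T-1}$.

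For $u\in E_{T-1}$, take the least $t$ with $u\in E_t$. Let $\tilde G(u)$ be the projection of $\nabla F_*(u)$ onto $E_t$. This deletes a single coordinate, whose value is $rn^2\Upsilon'(-u_{j(t)})$. After rescaling, the error is at most $2C_1\varepsilon n^4$, which is less than $\zeta$ for small $c$. The speeds are $(0,1)$, and Lemma 4 gives $K\ge nN$.

*Case 3: $\beta\ge1$.* Take $n=\lfloor c\sqrt{L/\mu}\rfloor$, $F_*=F$, $W_t=E_t$ and $\tilde G\equiv0$. By Lemma 5, this gives a chain with $\Lambda=n^2$ and speeds $(0,1)$. Again $K\ge nN$.

In all three cases,

$$K\ge c\,\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}\sqrt{\frac{L_H}{\sqrt{\rho\varepsilon}}}=c\,\frac{\Delta\rho^{1/4}L_H^{1/2}}{\varepsilon^{7/4}}.\qquad\square$$
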